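\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\bS}{\mathbb S}
\newcommand{\bM}{\mathbb M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\sO}{\mathscr O}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf A saddle point proof of robust second order necessary conditions for singular controls of stochastic evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
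\noindent
We give a short proof of Jing's integral and pointwise second order necessary conditions for singular optimal controls of stochastic evolution equations under model uncertainty. As in that work, the filtration is Brownian, the control region is convex, the coefficients are twice differentiable, and the law of the unknown parameter ranges over a weakly compact convex set. We keep the hypotheses that define the second order adjoint process, as well as the Malliavin regularity and uniform bounds imposed along the optimal control. Randomizing with an early Brownian increment shows that a robust optimal control is also optimal for one fixed law. Taylor's formula then gives the integral condition, and averaging needle variations over their starting time gives the pointwise one. Two of the original hypotheses become unnecessary: convexity of the second variation, and continuity of a Malliavin derivative in the parameter.
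\end{abstract}

\section{Introduction}

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, let $\{\cF_t\}$ be its augmented natural filtration, and fix $T>0$. Let $H$ and $H_1$ be real separable Hilbert spaces, $A$ the generator of a $C_0$-semigroup on $H$, and $U\subset H_1$ a nonempty closed convex set. For each value of an unknown parameter $\g\in\Gamma$, a control $u$ determines a state $x^u_\g$ through the stochastic evolution equation (SEE)
\begin{equation}\label{state}
dx=\big(Ax+a_\g(t,x,u)\big)dt+b_\g(t,x,u)\,dW,\qquad x(0)=x_0\in H.
\end{equation}
The realized cost is
\[
Z_\g(u)=\int_0^Tg_\g(t,x^u_\g(t),u(t))\,dt+h_\g(x^u_\g(T)).
\]
The law of $\g$ is only known to lie in a set $\Lambda$, and we put
\[
J(u;\g)=\E Z_\g(u),\qquad J(u;\lambda)=\int_\Gamma J(u;\g)\,\lambda(d\g),\qquad J(u)=\sup_{\lambda\in\Lambda}J(u;\lambda).
\]
Let $\cU$ be the set of progressive $U$-valued processes with $\E\int_0^T|u|^4dt<\infty$. A control $\bar u\in\cU$ is \emph{optimal} if it minimizes $J$ on $\cU$. Its worst-case laws form the set $\Lambda^{\bar u}=\{\lambda\in\Lambda:J(\bar u;\lambda)=J(\bar u)\}$.

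Second order conditions are of interest when the control is singular, that is, when the usual conditions on the Hamiltonian hold trivially. Without model uncertainty, H.~Zhang and X.~Zhang \cite{ZZ} used Malliavin calculus to obtain pointwise conditions for control dependent diffusions in finite dimensions. L\"u, H.~Zhang and X.~Zhang \cite{LZZ} extended them to SEEs by means of the transposition solutions of \cite{LZ18,LZ21}.

The model of uncertainty above is due to Hu and Wang \cite{HW}, who proved a first order maximum principle for it. Jing treated singular controls in finite dimensions \cite{J1} and for SEEs \cite{J2}. The main result of \cite{J2} is a pointwise condition that holds with a single law $\lambda^*\in\Lambda^{\bar u}$. Its proof, the only one we know, expands the state to second order and takes weak limits of worst-case laws of perturbed controls. The limit depends on the perturbation, and this dependence is removed by assuming that the second variation is convex. The pointwise condition is then extracted with differentiation lemmas of Lebesgue type.

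We prove these conditions under assumptions (H1)--(H5) below, which are part of those of \cite{J2}. The argument has three steps.
\begin{enumerate}
\item The sign of $W(\delta)$, for small $\delta$, serves as a fair coin for choosing between two controls. Hence the functions $J(u;\cdot)$ form a set with convex closure, and the minimax theorem gives one law $\lambda^*$ for which $\bar u$ minimizes $J(\cdot;\lambda^*)$.
\item Since $\lambda^*$ is now fixed, it is enough to expand the cost for each $\g$ separately and to use bounded convergence. An exact increment formula does this with the first variational equation alone.
\item We integrate the resulting inequality over the starting time of a needle variation. Its limit then follows from the continuity of translations in $L^r$.
\end{enumerate}
Thus we need no limits of worst-case laws, no remainders that are small uniformly in $\g$, no second variational equation and no differentiation theorem. Measurability in $\g$ is read off from the identities that define the adjoint processes.

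The randomization in the first step is an idea of Pfeiffer \cite[Lemma 8]{Pf}. He showed that the reachable laws of a finite dimensional controlled diffusion have convex closure, and used this to reduce constrained problems to standard ones. We replace his time shift of the controls by the zero--one law. The minimax theorem also appears in \cite{HW,J1,J2}, where it is applied to variations of the cost rather than to the cost itself. The increment formula is a classical device going back to Rozonoer. The needle variations and the use of the Malliavin derivative come from \cite{ZZ,LZZ}. Our averaging is modelled on the familiar proof that a positive semidefinite kernel is nonnegative on the diagonal.

Section \ref{s2} fixes notation, and Sections \ref{s3} and \ref{s4} establish the saddle point. Section \ref{s5} treats the adjoint processes. The necessary conditions are stated in Section \ref{s6} and proved in Sections \ref{s7} and \ref{s8}. Section \ref{s9} contains an example, and Section \ref{s10} collects standard tools.

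\section{Notations and preliminaries}\label{s2}

\subsection{Notations}

Let $\F$ be the progressive $\sigma$-field on $[0,T]\times\Omega$, and let $\mu=dt\otimes\mathbb P$. For a separable Hilbert space $K$, write $L^r_\F(K)=L^r(\F,\mu;K)$, with norm $\|\cdot\|_r$, and put $\|X\|_{r,\infty}=\sup_t(\E|X(t)|^r)^{1/r}$. Spaces of Hilbert--Schmidt operators are denoted by $\mathcal L_2$. Primes denote derivatives in the pair $(x,u)$, and $\varphi''z^2$ means $\varphi''(z,z)$. Constants $C$ never depend on $\g$.

We use dominated convergence in its general form, in which the functions converge in measure and their majorants converge in $L^1$.

A family of processes $(\varphi_\g)$ is \emph{jointly measurable} if some $\mathcal B(\Gamma)\otimes\F$-measurable function agrees $\mu$-a.e.\ with $\varphi_\g$ for every $\g$. Integrals of processes over $\Gamma$ refer to such a version. By Fubini's theorem, the choice of version affects them only on a $\mu$-null set.

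\subsection{Preliminaries for stochastic evolution equations}

Let $r\in\{2,4\}$, $\tau\in[0,T)$ and $\xi\in H$. Let $f,k$ be progressive $H$-valued coefficients, uniformly Lipschitz in the state, with $f(0),k(0)\in L^r_\F(H)$. The equation
\[
dX=(AX+f(X))\,dt+k(X)\,dW,\qquad X(\tau)=\xi,
\]
has a unique mild solution on $[\tau,T]$, and
\begin{equation}\label{bound}
\|X\|_{r,\infty}\le C\big(|\xi|+\|f(0)\|_r+\|k(0)\|_r\big).
\end{equation}
Here $C$ depends only on $A$, $T$ and the Lipschitz constant. This is the usual consequence of the Burkholder and Gronwall inequalities; see \cite[Theorem 3.14]{LZ21}. If $\tilde X$ has coefficients $\tilde f,\tilde k$ and the same initial value, then \eqref{bound} applied to $\tilde X-X$ gives
\begin{equation}\label{stab}
\|\tilde X-X\|_{r,\infty}\le C\big(\|\tilde f(X)-f(X)\|_r+\|\tilde k(X)-k(X)\|_r\big).
\end{equation}

\section{Continuous dependence for states and costs}\label{s3}

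The following assumptions hold throughout. Conditions involving $t$ are required for a.e.\ $t$.

\medskip
{\bf(H1)} The maps $a_\g,b_\g,g_\g,h_\g$ are measurable in $t$ and $C^2$ in $(x,u)$. Their second derivatives and the first derivatives of $a_\g,b_\g$ are bounded uniformly in $(\g,t,x,u)$. Moreover,
\[
|a_\g|+|b_\g|+|g_\g'|+|h_\g'|\le C(1+|x|+|u|),\qquad |g_\g|+|h_\g|\le C(1+|x|^2+|u|^2).
\]

{\bf(H2)} $\Gamma$ is a separable metric space. The four maps and their derivatives up to order two are continuous in $(\g,x,u)$.

\smallskip
{\bf(H3)} $\Lambda$ is a nonempty, convex, weakly compact set of Borel probability measures on $\Gamma$.

\begin{lemma}\label{cont}
For $u\in\cU$, the map $\g\mapsto x^u_\g$ is bounded and continuous for $\|\cdot\|_{4,\infty}$, and $\g\mapsto Z_\g(u)$ is bounded and continuous in $L^1(\Omega)$. For square integrable controls $u,\tilde u$,
\begin{equation}\label{lip}
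\sup_\g\E|Z_\g(u)-Z_\g(\tilde u)|\le C(1+\|u\|_2+\|\tilde u\|_2)\|u-\tilde u\|_2.
\end{equation}
\end{lemma}

\begin{proof}
The bounds follow from \eqref{bound} and (H1). As $\g'\to\g$, the process $(a_{\g'}-a_\g)(t,x^u_\g,u)$ tends to $0$ in $L^4_\F(H)$ by dominated convergence, and likewise for $b$. So \eqref{stab} gives the continuity of the state, and dominated convergence gives that of $Z_\g(u)$. Finally, \eqref{stab} gives $\|x^u_\g-x^{\tilde u}_\g\|_{2,\infty}\le C\|u-\tilde u\|_2$. This implies \eqref{lip}, because $g'_\g$ and $h'_\g$ grow at most linearly.
\end{proof}

In particular, $J(u;\cdot)$ is a continuous affine function on $\Lambda$.

\section{Existence of a saddle point}\label{s4}

\begin{lemma}\label{mix}
For $u_0,u_1\in\cU$ there are controls $u^\delta\in\cU$ such that, as $\delta\downarrow0$,
\[
J(u^\delta;\lambda)\to\tfrac12J(u_0;\lambda)+\tfrac12J(u_1;\lambda)\quad\text{uniformly in }\lambda\in\Lambda.
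\]
\end{lemma}

\begin{proof}
Put
\[
G=\{W(\delta)>0\},\qquad \tilde u=1_{[0,\delta]}u_0+1_{(\delta,T]}u_1,\qquad u^\delta=1_G\tilde u+1_{G^c}u_0.
\]
Then $u^\delta\in\cU$, since $\tilde u=u_0$ up to time $\delta$ and $G\in\cF_\delta$. The states of $\tilde u$ and $u_0$ agree up to time $\delta$, and $1_G$ commutes with stochastic integration after that time. By uniqueness, $x_\g^{u^\delta}=1_Gx_\g^{\tilde u}+1_{G^c}x_\g^{u_0}$. With $Y_\g=Z_\g(u_1)-Z_\g(u_0)$ we therefore have
\[
Z_\g(u^\delta)=Z_\g(u_0)+1_GY_\g+1_G\big(Z_\g(\tilde u)-Z_\g(u_1)\big).
\]
By \eqref{lip}, the expectation of the last term tends to $0$ uniformly in $\g$. For the middle term,
\[
\big|\E[1_GY_\g]-\tfrac12\E Y_\g\big|\le \rho_\delta(\g):=\E\big|\E[Y_\g|\cF_\delta]-\E Y_\g\big|.
\]
The function $\rho_\delta$ is bounded and continuous by Lemma \ref{cont}. As $\delta\downarrow0$ it decreases, by Jensen's inequality. Its limit is $0$, by backward martingale convergence and Blumenthal's zero--one law. Thus the continuous functions $\lambda\mapsto\int\rho_\delta\,d\lambda$ decrease to $0$ on the compact set $\Lambda$. By Dini's theorem they converge uniformly.
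\end{proof}

\begin{theorem}\label{saddle}
Assume (H1)--(H3), and let $\bar u\in\cU$ be optimal. There is $\lambda^*\in\Lambda^{\bar u}$ such that
\begin{equation}\label{sp}
J(\bar u;\lambda^*)\le J(u;\lambda^*)\qquad\text{for all }u\in\cU.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the uniform closure of $\{J(u;\cdot):u\in\cU\}$ in $C(\Lambda)$. By Lemma \ref{mix} it contains the midpoint of any two of its elements. Being closed, it is convex. Each $f\in\mathcal C$ is affine and satisfies $\max_\Lambda f\ge J(\bar u)$. The minimax theorem (Lemma \ref{minimax}) gives $\lambda^*\in\Lambda$ with $J(u;\lambda^*)\ge J(\bar u)$ for every $u\in\cU$. Taking $u=\bar u$ shows that $J(\bar u;\lambda^*)=J(\bar u)$.
\end{proof}

\section{Properties of the adjoint processes}\label{s5}

Fix an optimal control $\bar u\in\cU$, with states $\bar x_\g$. We often omit the index $\g$. Derivatives written without arguments are evaluated at $(t,\bar x(t),\bar u(t))$, or at $\bar x(T)$ in the case of $h$.

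The first order adjoint pair $(p,q)\in L^2_\F(H)^2$ is the transposition solution \cite[Theorem 4.19]{LZ21} of
\[
dp=-(A^*p+a_x^*p+b_x^*q-g_x)\,dt+q\,dW,\qquad p(T)=-h_x.
\]
Set $\HH(t,x,u)=\ip{p(t)}{a(t,x,u)}+\ip{q(t)}{b(t,x,u)}-g(t,x,u)$. By the definition of a transposition solution,
\begin{equation}\label{dual1}
\E\int_0^T\big(\ip pf+\ip qk\big)dt=\E\int_0^T\ip{\HH_x}{\phi}\,dt-\E\ip{h_x}{\phi(T)}
\end{equation}
whenever $f,k\in L^2_\F(H)$, $d\phi=(A\phi+f)dt+k\,dW$ and $\phi(0)=0$.

For the second order adjoint pair, let $V\subset H\subset V^*$ be Hilbert spaces with dense Hilbert--Schmidt embeddings.

\medskip
{\bf(H4)} $A$ generates a $C_0$-semigroup on $V$. For each $\g$, the processes $a_x,b_x$ restrict to essentially bounded $\mathcal L(V)$-valued processes.
\medskip

By \cite[Theorem 3.3]{LZ18}, the equation
\[
dP=-\big[(A+a_x)^*P+P(A+a_x)+b_x^*Pb_x+b_x^*Q+Qb_x+\HH_{xx}\big]dt+Q\,dW,\quad P(T)=-h_{xx},
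\]
has a unique $V$-transposition solution $(P,Q)$; see also \cite[Definition 2.3]{LZZ}. Here $P$ acts pointwise and boundedly from $L^2_\F(0,T;L^4(\Omega;H))$ to $L^2_\F(0,T;L^{4/3}(\Omega;H))$, and $Q\in L^2_\F(\mathcal L_2(H;V^*))$. The solution is defined by a bilinear identity in two test processes of the form
\begin{equation}\label{test}
d\phi=\big((A+a_x)\phi+f\big)dt+(b_x\phi+k)\,dW,\qquad\phi(\tau)=\xi.
\end{equation}
The data $h_{xx},\HH_{xx}$ are self-adjoint. Exchanging the test processes and using uniqueness shows that the solution is self-adjoint too. With equal test processes, the defining identity therefore reads
\begin{equation}\label{dual2}
\begin{aligned}
&\E\int_\tau^T\ip{\HH_{xx}\phi}{\phi}\,dt-\E\ip{h_{xx}\phi(T)}{\phi(T)}\\
&\quad=\E\ip{P(\tau)\xi}{\xi}+\E\int_\tau^T\big[2\ip{P\phi}f+\ip{P(2b_x\phi+k)}k+2\ip{Q\phi}k_{V^*,V}\big]dt
\end{aligned}
\end{equation}
for $\xi\in H$, $f\in L^4_\F(H)$ and $k\in L^4_\F(V)$. Put
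\[
\bS=\HH_{xu}+a_u^*P+b_u^*Q+b_u^*Pb_x,\qquad \bM=\HH_{uu}+b_u^*Pb_u.
\]
Since $Q$ maps into $V^*$, writing $b_u^*Q$ presupposes that $b_uH_1\subset V$, $\mu$-a.e. This convention is implicit in \cite{J2}, where \eqref{dual2} is used with $k=b_u(u-\bar u)$. We adopt it, and require no bound on $b_u$ in the norm of $V$.\footnote{The product also makes sense if $Q$ happens to take values in $\mathcal L(H)$, and the proofs cover that reading. In that case \eqref{dual2} extends by density to $k\in L^4_\F(H)$ supported in $\{|Q|_{\mathcal L(H)}\le n\}$, and these sets serve as the $B_n$ in Lemma \ref{key}.} The last assumption uses the Malliavin notation recalled in Section \ref{mall}.

\medskip
{\bf(H5)} $\bar u\in\mathbb L^{1,2}_{2,\F}(H_1)$, and $\bS_\g^*\in\mathbb L^{1,2}_{2,\F}(\mathcal L_2(H_1;H))$ for each $\g$. In Hilbert--Schmidt norm, $|\bS_\g^*|\le C$ and $|\cD_s\bS_\g(t)^*|\le m_\g(s)$ a.e., where $\|m_\g\|_{L^2(0,T)}\le C$.
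\medskip

For $w\in L^4_\F(H_1)$, let $y^{\tau,\xi,w}$ solve \eqref{test} with $f=a_uw$ and $k=b_uw$. Thus $y^w:=y^{0,0,w}$ is the first variation of the state. Define
\begin{gather*}
\sO_\g(w)=\E\int_0^T\ip{y^w}{\bS^*w}\,dt,\\
\Psi_\g(\tau,\xi,w)=\E\int_\tau^T\HH''(y,w)^2dt-\E\ip{h_{xx}y(T)}{y(T)},\qquad y=y^{\tau,\xi,w}.
\end{gather*}
By \eqref{bound} and (H5), $\sO_\g$ is a continuous quadratic form on $L^4_\F(H_1)$, with norm bounded uniformly in $\g$.

\begin{lemma}\label{key}
With $y=y^{\tau,\xi,w}$,
\begin{equation}\label{Psi}
\Psi(\tau,\xi,w)=\E\ip{P(\tau)\xi}\xi+\E\int_\tau^T\big[2\ip{\bS y}w+\ip{\bM w}w\big]dt.
\end{equation}
\end{lemma}

\begin{proof}
If $b_uw$ is bounded in $V$, take $\phi=y$ in \eqref{dual2} and add $\E\int_\tau^T[2\ip{\HH_{xu}y}w+\ip{\HH_{uu}w}w]dt$ to both sides. In general, apply this to $1_{B_n}w$, where $B_n=\{|b_uw|_V\le n\}$. Both sides of \eqref{Psi} are continuous in $w\in L^4_\F(H_1)$, so we may let $n\to\infty$.
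\end{proof}

The next lemma shows that all integrals over $\Gamma$ below are well defined.

\begin{lemma}\label{meas}
The pairs $(p_\g,q_\g)$ are bounded in $L^2_\F(H)^2$. For each $w\in L^4_\F(H_1)$, the families $\bar x$, $y^w$, $\HH_u$, $\bS^*$, $\nabla\bS^*$ and $\ip{\bM w}w$ are jointly measurable, with $L^1(\mu)$ norms bounded in $\g$. In particular, $\sO_\g(w)$ is Borel in $\g$.
\end{lemma}

\begin{proof}
We use the criterion of Lemma \ref{doob}. By Lemma \ref{cont}, \eqref{stab} and dominated convergence, the solution of \eqref{test} is continuous in $\g$ for $\|\cdot\|_{r,\infty}$ whenever $f,k$ are continuous in $\g$ for $\|\cdot\|_r$. Applying \eqref{dual1} to this solution, with $\tau=0$, $\xi=0$ and fixed $f,k\in L^2_\F(H)$, gives
\[
\E\int_0^T\big(\ip pf+\ip qk\big)dt=-\E\int_0^T\ip{g_x}\phi\,dt-\E\ip{h_x}{\phi(T)}.
\]
Hence $(p_\g,q_\g)$ is bounded and weakly continuous in $L^2_\F(H)^2$. This settles $\bar x$, $y^w$, $p$, $q$, and therefore $\HH_u=a_u^*p+b_u^*q-g_u$.

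In $\Psi$, the processes $p,q$ are paired with $a''(y,w)^2$ and $b''(y,w)^2$, which are continuous in $\g$ for $\|\cdot\|_2$. So $\Psi_\g(\tau,\xi,w)$ is continuous in $\g$, and $|\Psi_\g(0,0,w)|\le C\|w\|_4^2$. By \eqref{Psi} and linearity,
\[
\Psi(\tau,\xi,w)-\Psi(\tau,-\xi,w)=4\,\E\int_\tau^T\ip{\bS y^{\tau,\xi,0}}w\,dt.
\]
Use this with $\tau=iT/n$ and with $w$ restricted to $(iT/n,(i+1)T/n]$, and sum over $0\le i<n$. The mild equation gives
\[
\big(\E|y^{\tau,\xi,0}(t)-\xi|^2\big)^{1/2}\le|e^{A(t-\tau)}\xi-\xi|+C|\xi|\sqrt{t-\tau},
\]
so the sums converge to $4\,\E\int_0^T\ip{\bS\xi}w\,dt$. This limit is therefore Borel in $\g$, which settles $\bS^*$.

Now let $B\in\F$. For a matrix entry $\varphi$ of $\bS^*$, formulas \eqref{ibp} and \eqref{trace} give
\[
\int_B\nabla\varphi\,d\mu=\lim_{\e\downarrow0}\frac1\e\int_0^T\E\Big[\varphi(t)\int_{(t-\e)^+}^t1_B\,dW\Big]dt,
\]
which is Borel in $\g$. Also $|\nabla\bS_\g^*|\le m_\g$ by \eqref{trace}. Finally, by \eqref{Psi},
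\[
\int_B\ip{\bM w}w\,d\mu=\Psi(0,0,1_Bw)-2\sO(1_Bw),
\]
which is Borel in $\g$ and bounded uniformly in $\g$ and $B$.
\end{proof}

\section{Applications to singular controls}\label{s6}

\begin{definition}\label{sing}
The optimal control $\bar u$ is singular in the classical sense if, for every $\lambda\in\Lambda^{\bar u}$ and every $v\in U$,
\[
\int_\Gamma\ip{\HH_{\g,u}}{v-\bar u}\,\lambda(d\g)=0,\qquad
\int_\Gamma\ip{\bM_\g(v-\bar u)}{v-\bar u}\,\lambda(d\g)=0\qquad\mu\text{-a.e.}
\]
\end{definition}

\begin{theorem}\label{int}
Assume (H1)--(H5). Let $\bar u\in\cU$ be a singular optimal control, and let $\lambda^*\in\Lambda^{\bar u}$ be given by Theorem \ref{saddle}. Then
\begin{equation}\label{intc}
\int_\Gamma\sO_\g(u-\bar u)\,\lambda^*(d\g)\le0\qquad\text{for all }u\in\cU.
\end{equation}
\end{theorem}

For $v\in U$, write $\zeta=v-\bar u$ and define the process
\[
\Theta_\g(\cdot,v)=\ip{a_u\zeta}{\bS^*\zeta}+\ip{b_u\zeta}{(\nabla\bS^*)\zeta}-\ip{b_u\zeta}{\bS^*\nabla\bar u}.
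\]
Each of the three terms is jointly measurable by Lemma \ref{meas}. By (H5) and H\"older's inequality, each is bounded in $L^1(\mu)$ uniformly in $\g$.

\begin{theorem}\label{point}
Under the assumptions of Theorem \ref{int}, and with the same $\lambda^*$, for $\mu$-a.e.\ $(t,\omega)$ we have
\begin{equation}\label{pointc}
\int_\Gamma\Theta_\g(t,v)\,\lambda^*(d\g)\le0\qquad\text{for all }v\in U.
\end{equation}
\end{theorem}

Theorem \ref{int} contains Theorem 6.2 and Corollary 6.3 of \cite{J2}, and Theorem \ref{point} contains its Theorem 6.4. Indeed, (H1)--(H3) follow from (A1)--(A6) there, (H4) is (A7), and (H5) is (A8)(i). An $\cF_0$-measurable initial state is deterministic. Optimality among $r$-integrable controls, for any $r\ge2$, gives the same infimum as in $\cU$, by \eqref{lip} and the density of finitely valued controls.

We use neither (A8)(iii), the continuity of $\cD\bS_\g^*$ in $\g$, nor (A8)(ii), the convexity of $-\int\sO_\g\,d\lambda$ for $\lambda\in\Lambda^{\bar u}$. Note that a convex quadratic form is nonnegative, so (A8)(ii) would by itself imply \eqref{intc}.

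\section{Integral type second order necessary conditions}\label{s7}

\begin{proof}[Proof of Theorem \ref{int}]
By density and the uniform bound on the forms $\sO_\g$, we may assume that $u$ takes finitely many values. Put $w=u-\bar u$. Apply Definition \ref{sing} on each set $\{u=v\}$ and use Fubini's theorem to get
\begin{equation}\label{vanish}
\int_\Gamma\E\int_0^T\ip{\HH_u}w\,dt\,\lambda^*(d\g)=\int_\Gamma\E\int_0^T\ip{\bM w}w\,dt\,\lambda^*(d\g)=0.
\end{equation}

Fix $\g$. For $0<\e\le1$ put $y^\e=(x^{\bar u+\e w}-\bar x)/\e$. This process solves an SEE with drift coefficient
\[
z\mapsto\e^{-1}\big[a(t,\bar x+\e z,\bar u+\e w)-a(t,\bar x,\bar u)\big]
\]
and the analogous diffusion coefficient. These are uniformly Lipschitz and bounded by $C(|z|+|w|)$. At $z=y^w$ they converge in $L^4_\F(H)$ to $a_xy^w+a_uw$ and $b_xy^w+b_uw$. So \eqref{bound} and \eqref{stab} give
\begin{equation}\label{ye}
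\|y^\e\|_{4,\infty}\le C\|w\|_4,\qquad\|y^\e-y^w\|_{4,\infty}\to0.
\end{equation}

Let $\Delta$ denote the increment of a function from $(\bar x,\bar u)$ to $(\bar x+\e y^\e,\bar u+\e w)$. Identity \eqref{dual1}, with $\phi=\e y^\e$, $f=\Delta a$ and $k=\Delta b$, gives the exact formula
\[
J(\bar u+\e w;\g)-J(\bar u;\g)=\E\big[\Delta h-\e\ip{h_x}{y^\e(T)}\big]-\E\int_0^T\big[\Delta\HH-\e\ip{\HH_x}{y^\e}\big]dt.
\]
By Taylor's formula,
\begin{align*}
R_\e(\g)&:=\frac1{\e^2}\Big[J(\bar u+\e w;\g)-J(\bar u;\g)+\e\,\E\int_0^T\ip{\HH_u}w\,dt\Big]\\
&=\int_0^1(1-\theta)\,\E\Big[h''_{\theta\e}\,y^\e(T)^2-\int_0^T\HH''_{\theta\e}(y^\e,w)^2dt\Big]d\theta,
\end{align*}
where the subscript indicates evaluation at $(\bar x+\theta\e y^\e,\bar u+\theta\e w)$. We have $|h''_{\theta\e}|\le C$ and $|\HH''_{\theta\e}|\le C(1+|p|+|q|)$, and the last majorant is bounded in $L^2(\mu)$ uniformly in $\g$. By \eqref{ye}, $R_\e(\g)$ is thus bounded in $(\e,\g)$. By dominated convergence and \eqref{Psi},
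\[
R_\e(\g)\to-\tfrac12\Psi_\g(0,0,w)=-\sO_\g(w)-\tfrac12\E\int_0^T\ip{\bM w}w\,dt.
\]
By \eqref{sp} and the first identity in \eqref{vanish}, $\int R_\e\,d\lambda^*\ge0$. Bounded convergence and the second identity in \eqref{vanish} now give \eqref{intc}.
\end{proof}

\section{Pointwise second order necessary conditions}\label{s8}

Fix $v\in U$, $0\le\alpha<\beta<T$ and $G\in\cF_\alpha$, and let $\zeta=v-\bar u$. For $\tau\in(\alpha,\beta)$ and $0<\e<T-\beta$ put
\[
w_{\tau,\e}=1_G1_{(\tau,\tau+\e]}\,\zeta,
\]
so that $\bar u+w_{\tau,\e}\in\cU$. The map $\tau\mapsto w_{\tau,\e}$ is continuous in $L^4_\F(H_1)$. Hence $\sO_\g(w_{\tau,\e})$ is continuous in $\tau$, and $y^{w_{\tau,\e}}$ has a version measurable in $(\tau,t,\omega)$.

\begin{lemma}\label{avg}
For every $\g$,
\[
\lim_{\e\downarrow0}\frac1{\e^2}\int_\alpha^\beta\sO_\g(w_{\tau,\e})\,d\tau=\frac12\,\E\int_\alpha^\beta1_G\,\Theta_\g(\tau,v)\,d\tau.
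\]
The expression under the limit is bounded uniformly in $\g$ and small $\e$.
\end{lemma}

\begin{proof}
Let $\psi=\bS^*\zeta$. By (H5) and the product rule, $\psi(t)\in\mathbb D^{1,2}(H)$ for a.e.\ $t$, and
\begin{equation}\label{prod}
\cD_s\psi(t)=(\cD_s\bS(t)^*)\zeta(t)-\bS(t)^*\cD_s\bar u(t).
\end{equation}
The process $y=y^{w_{\tau,\e}}$ vanishes before time $\tau$ and outside $G$. Therefore
\[
\sO(w_{\tau,\e})=\int_\tau^{\tau+\e}\E\ip{y(t)}{\psi(t)}\,dt.
\]
Insert the mild formula for $y(t)$, and apply \eqref{ibp} to its stochastic integral:
\begin{equation}\label{kernel}
\begin{aligned}
\sO(w_{\tau,\e})=\int_\tau^{\tau+\e}\!\!\int_\tau^t\E\Big[&\big\langle e^{A(t-s)}(a_xy+1_Ga_u\zeta)(s),\psi(t)\big\rangle\\
&+\big\langle e^{A(t-s)}(b_xy+1_Gb_u\zeta)(s),\cD_s\psi(t)\big\rangle\Big]ds\,dt.
\end{aligned}
\end{equation}
Substitute $s=\tau+\e\sigma$ and $t=\tau+\e\theta$. Then $\e^{-2}\int_\alpha^\beta\sO(w_{\tau,\e})d\tau$ is the integral of the square bracket over the fixed finite measure space
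\[
\Xi=\{(\tau,\sigma,\theta,\omega):\alpha<\tau<\beta,\ 0<\sigma<\theta<1,\ \omega\in\Omega\}.
\]
As $\e\downarrow0$, the following limits hold on $\Xi$.
\begin{enumerate}
\item[(a)] $y(s)\to0$ in $L^4$. Indeed, \eqref{bound} gives $\E|y(s)|^4\le C\,\E\int_\tau^{\tau+\e}|\zeta|^4dt$, whose integral in $\tau$ is at most $C\e\|\zeta\|_4^4$.
\item[(b)] If $\varphi\in L^r_\F(K)$ and $1\le r<\infty$, then $\varphi(s)$ and $\varphi(t)$ tend to $\varphi(\tau)$ in $L^r$, by continuity of translations. When $K=H$, so does $e^{A(t-s)}\varphi(s)$, by strong continuity of the semigroup.
\item[(c)] For $\varphi=\bar u$ and $\varphi=\bS^*$, we have $\cD_s\varphi(t)\to\nabla\varphi(\tau)$ in $L^2$. Indeed, a pair $(s,t)$ arises only from $\tau\in(t-\e,s)$, so
\[
\|\cD_s\varphi(t)-\nabla\varphi(s)\|^2_{L^2(\Xi)}\le\frac1\e\iint_{0<t-s<\e}\E|\cD_s\varphi(t)-\nabla\varphi(s)|^2ds\,dt.
\]
This tends to $0$ by \eqref{trace}, and (b) applies to $\nabla\varphi$.
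\end{enumerate}
By (a) and (b), the left entries of the two inner products in \eqref{kernel} converge in $L^4(\Xi)$ to $1_G(a_u\zeta)(\tau)$ and $1_G(b_u\zeta)(\tau)$. By (b), (c) and \eqref{prod}, the right entries converge in $L^{4/3}(\Xi)$ to $(\bS^*\zeta)(\tau)$ and $((\nabla\bS^*)\zeta-\bS^*\nabla\bar u)(\tau)$. The triangle $\{0<\sigma<\theta<1\}$ has area $1/2$, so H\"older's inequality gives the stated limit.

The same norms are bounded uniformly in $\g$. This is because $a_x,a_u,b_x,b_u,\bS$ are uniformly bounded, $\|\cD_s\bS_\g(t)^*\|_{L^2(\Xi)}\le\|m_\g\|_{L^2(0,T)}$, and $\bar u$ does not depend on $\g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{point}]
Apply \eqref{intc} to $\bar u+w_{\tau,\e}$, integrate over $\tau\in(\alpha,\beta)$, and divide by $\e^2$. Fubini's theorem, Lemma \ref{avg} and bounded convergence give
\[
\int_{(\alpha,\beta]\times G}\Big(\int_\Gamma\Theta_\g(t,v)\,\lambda^*(d\g)\Big)d\mu\le0.
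\]
By continuity this also holds for $\beta=T$. The sets $(\alpha,\beta]\times G$ form a semiring generating the predictable $\sigma$-field on $(0,T]\times\Omega$, and that $\sigma$-field agrees with $\F$ up to $\mu$-null sets. By the monotone class theorem, the inner integral is nonpositive $\mu$-a.e.

Choose one null set that works for all $v$ in a countable dense subset of $U$. Enlarge it so that $\int_\Gamma(|\bS_\g^*|+|\nabla\bS_\g^*|)\,\lambda^*(d\g)$ is finite outside it. There the left side of \eqref{pointc} is continuous in $v$, so the inequality holds for all $v\in U$.
\end{proof}

\section{An example}\label{s9}

In the following problem our assumptions hold, while (A8)(ii) of \cite{J2} fails. Let $H=H_1=V=\mathbb R^2$ and $U=[0,1]^2$. Let $\Gamma=\{-1,1\}$, and let $\Lambda$ consist of all laws on $\Gamma$. Take
\[
dx=u\,dt,\qquad x(0)=0,\qquad g_\g=0,\qquad h_\g(x)=x_1x_2+\g(x_1^2-x_2^2).
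\]
Then $J(u)=\E[x_1(T)x_2(T)]+|\E[x_1(T)^2-x_2(T)^2]|\ge0$. So $\bar u=0$ is optimal and $\Lambda^{\bar u}=\Lambda$. Since $p=q=0$ and $b=0$, this control is singular. Also $\bS_\g=P_\g=-h_\g''$ is constant, so (H1)--(H5) hold.

Write $c$ for the mean of $\lambda$ and $y=\int_0^Tw\,dt$. Then
\[
-\int_\Gamma\sO_\g(w)\,\lambda(d\g)=\E\big[y_1y_2+c(y_1^2-y_2^2)\big].
\]
This form is indefinite, hence not convex, for every $\lambda$. Condition \eqref{pointc} reads $v_1v_2+c(v_1^2-v_2^2)\ge0$ on $U$. It holds exactly when $c=0$, so among all the worst-case laws only the uniform one can serve as $\lambda^*$.

\section{Appendix}\label{s10}

\subsection{Elementary lemmas}

\begin{lemma}[Minimax theorem \cite{Sion}]\label{minimax}
Let $\Lambda$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\mathcal C$ be a nonempty convex set of continuous affine real functions on $\Lambda$. Then
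\[
\max_{\lambda\in\Lambda}\inf_{f\in\mathcal C}f(\lambda)=\inf_{f\in\mathcal C}\max_{\lambda\in\Lambda}f(\lambda).
\]
\end{lemma}

The next lemma is Doob's classical construction of measurable densities.

\begin{lemma}\label{doob}
Let $\varphi_\g\in L^1_\F(K)$ for $\g\in\Gamma$. Suppose that $\g\mapsto\int_B\ip{\varphi_\g}e\,d\mu$ is Borel for every $B\in\F$ and every $e$ in an orthonormal basis of $K$. Then $(\varphi_\g)$ is jointly measurable.
\end{lemma}

\begin{proof}
Up to null sets, $\F$ is generated by an increasing sequence of finite $\sigma$-fields. The conditional expectations of $\varphi_\g$ on these fields, under $\mu/T$, are measurable in $(\g,t,\omega)$ by hypothesis. For each $\g$ they converge to $\varphi_\g$ a.e., by martingale convergence. Take their limit where it exists, and $0$ elsewhere.
\end{proof}

\subsection{Preliminaries in Malliavin calculus}\label{mall}

We refer to \cite[Chapter 1]{Nu} for the Malliavin derivative $\cD$ and its domain $\mathbb D^{1,2}(K)$. For $F\in\mathbb D^{1,2}(K)$ and $k\in L^2_\F(K)$, the duality formula is
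\begin{equation}\label{ibp}
\E\Big\langle\int_0^Tk\,dW,F\Big\rangle=\E\int_0^T\ip{k(s)}{\cD_sF}\,ds.
\end{equation}
We also use the product rule. Suppose that $S\in\mathbb D^{1,2}(\mathcal L_2(H_1;H))$, with $|S|$ and $\|\cD S\|_{L^2(0,T)}$ bounded, and that $F\in\mathbb D^{1,2}(H_1)$. Then $SF\in\mathbb D^{1,2}(H)$ and $\cD(SF)=(\cD S)F+S\cD F$. This follows by approximating $F$ with smooth random variables.

The space $\mathbb L^{1,2}_{2,\F}(K)$ of \cite{ZZ,J2} consists of the $\varphi\in L^2_\F(K)\cap L^2(0,T;\mathbb D^{1,2}(K))$ for which there is $\nabla\varphi\in L^2([0,T]\times\Omega;K)$ with
\[
\lim_{\e\downarrow0}\int_0^T\sup_{s<t<(s+\e)\wedge T}\E|\cD_s\varphi(t)-\nabla\varphi(s)|^2ds=0.
\]
In those papers $\nabla\varphi$ is the sum of this trace and the trace from the side $t<s$; the latter is zero for adapted processes. Since the filtration is right continuous, $\nabla\varphi$ has a progressive version. We use the displayed limit only through its consequence
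\begin{equation}\label{trace}
\lim_{\e\downarrow0}\frac1\e\iint_{0<t-s<\e}\E|\cD_s\varphi(t)-\nabla\varphi(s)|^2ds\,dt=0,
\end{equation}
where $s$ and $t$ range over $[0,T]$.

\end{document}
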